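# A Memory–Query Trade-off for the Smoothing Penalty Function Method in Nonconvex Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many oracle calls are needed to find an $\eta$-stationary point of a smoothed exact penalty function when storage is limited. The problem has $n$ variables, a nonconvex objective with $L$-Lipschitz gradient, and $n$ linear constraints accessed through matrix–vector products. Let $N=L\Delta/\eta^2$, where $\Delta$ is the initial gap, and let $\kappa^2$ measure the curvature of the penalty term relative to $L$. We prove that every randomized algorithm with $S\ge n$ bits of memory needs $\Omega(N\min\{\kappa,n/\sqrt S\})$ calls. This requires that the smoothing parameter be at least $\eta^2/L$, and that $N$, $\kappa$ and $n/\ln^2N$ exceed an absolute constant. For $\kappa^2\le n\le N$ the bound is sharp at both ends. An accelerated gradient method uses $O(\kappa N)$ calls and nearly linear memory, and no method with at most $n^2/\kappa^2$ bits improves this order. Storing the constraint matrix reduces the count to $O(N)$. A similar lower bound is given for approximate KKT points.

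## Keywords

Constrained Optimization, Penalty Function, Smoothing Method, Oracle Complexity, Memory Lower Bound

## 1. Introduction

We consider the constrained optimization problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le0,\ j=1,\dots,m, \tag{1}$$

where $f,g_j:\mathbb R^n\to\mathbb R$ are continuously differentiable. The exact penalty function $f+\rho\sum_j\max\{g_j,0\}$ of Zangwill [1] is not differentiable. Smooth substitutes were studied by Pinar and Zenios [2] and by Chen and Mangasarian [3], among others. Liu [4] uses

$$F(x,\rho,\varepsilon)=f(x)+\sum_{j=1}^mP_{\rho\varepsilon}(g_j(x)),\qquad P_{\rho\varepsilon}(t)=\rho\max\{t,0\}+\tfrac12\varepsilon e^{-\rho|t|/\varepsilon}. \tag{2}$$

In [4] the subproblems are solved by a gradient method, and Newton-type methods are suggested as a way to gain speed.

Smoothing suits large problems because a gradient of (2) needs only one product with the transposed Jacobian, so no matrix has to be stored. The price is a curvature of order $1/\varepsilon$. Methods that work with the whole Jacobian avoid this price in their evaluation count; see Cartis, Gould and Toint [5], Drusvyatskiy and Paquette [6], and, for a smoothed exact penalty, Zuo *et al.* [7]. For matrix games, Karmarkar, O'Carroll and Sidford [8] save products by building a model of the matrix. It is natural to ask whether a limited-memory method, such as truncated Newton or limited-memory BFGS, can obtain the same saving.

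The known oracle lower bounds do not decide this. Carmon *et al.* [9] proved the bound $\Omega(L\Delta/\eta^2)$ for unconstrained nonconvex problems. Ouyang and Xu [10] and Liu, Lin and Xu [11] proved bounds that reflect the constraint matrix, on problems with at least about as many constraints as calls. If memory is free, such a restriction is necessary, because $m$ products reveal a linear constraint system completely.

The role of memory in optimization was raised by Woodworth and Srebro [12]. Lower bounds were proved by Marsden *et al.* [13], Blanchard, Zhang and Jaillet [14], Chen and Peng [15], and Blanchard [16]. They concern nonsmooth convex functions or separation oracles, where products with the hidden matrix cannot be requested.

In this paper we answer the question for nonconvex objectives. In the notation of the abstract and under the conditions stated there, a randomized algorithm with $S$ bits needs

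$$\Omega\big(N\min\{\kappa,\ n/\sqrt S\}\big)$$

calls, whereas $O(n+N)$ calls suffice if the matrix is stored. The bound remains valid when the number of calls is far larger than the dimension, and when all derivatives of $f$ are available. To our knowledge, it is the first bound showing that smooth constrained optimization with a matrix–vector oracle needs superlinear memory to reach its optimal oracle complexity.

The main tool is an exponentially small bound on the probability of approximating many columns of an inverse matrix with few products (Lemma 4.2). Three ideas in the proof are borrowed:

- Cutting a run into time windows and taking a union bound over memory states goes back to Borodin and Cook [17]. A related reduction is used in [13].
- Braverman *et al.* [18] used the fact that adaptive products with a Wishart matrix leave a Wishart Schur complement. We use the induced Ginibre ensemble [19], which is also preserved when columns of the inverse are disclosed.
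- Hiding each stage of a nonconvex objective until the preceding stage is finished follows [9].

Section 2 describes the penalty function and the oracle. Section 3 gives two algorithms, which are standard apart from the count of bits. Section 4 constructs the hard problems, and Section 5 proves the lower bounds.

## 2. A Smooth Penalty Function and Its Oracle

Fix $\rho,\varepsilon>0$ and write $P=P_{\rho\varepsilon}$ and $F=F(\cdot,\rho,\varepsilon)$. Norms are Euclidean or spectral. Differentiating (2) gives two properties.

(I) $0\le P'\le\rho$ and $0\le P''\le\rho^2/(2\varepsilon)$.

(II) The number $\lambda=P'(t)-P'(-t)$ satisfies $|\lambda|=\rho(1-e^{-\rho|t|/\varepsilon})$. Hence $|\lambda|\le\rho/2$ implies $|t|\le2\varepsilon|\lambda|/\rho^2$.

We make the following assumptions.

(A1) $\nabla f$ is $L$-Lipschitz, and $g(x)=Ax-b$, where $A\in\mathbb R^{m\times n}$, $m\le n$ and $\|A\|\le\Lambda$.

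(A2) $F(0)-\inf F\le\Delta$.

A point $x$ is *$\eta$-stationary* if $\|\nabla F(x)\|\le\eta$. Put

$$N=\frac{L\Delta}{\eta^2},\qquad\kappa=\frac{\rho\Lambda}{\sqrt{L\varepsilon}},\qquad\mathsf b=\ln\Big(2+n+N+\kappa+\frac{\rho\Lambda}\eta\Big),$$

and suppose that $N\ge1$. By (I), $F-f$ is convex with $(\kappa^2L/2)$-Lipschitz gradient.

**Definition 2.1** In one *call* at a point $x$, an algorithm receives $f(x)$, $g(x)$ and all derivatives of $f$ that exist at $x$. It may then request, adaptively, two exact products of $A$ or $A^T$ with vectors of its choice.

Thus one call can deliver $\nabla F(x)$, a product $\nabla^2F(x)u$, a Lagrangian gradient, or a row of $A$.

**Definition 2.2** An *$S$-bit algorithm* keeps only a state in $\{0,1\}^S$ between calls, starting from a fixed state. The point of each call is a function of the state. The requested products and the next state are functions of the state and of the answers received so far in that call. The output is a function of the state after the last call. These functions are measurable and otherwise arbitrary. They may depend on the index of the call, on the parameters above, and on a random seed of unlimited length that is independent of the problem.

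This is the memory model of [12] [13], with a different oracle. Computation within a call is unrestricted. In particular, the algorithm may use multipliers, warm starts and any schedule of penalty parameters.

## 3. Two Smoothed Penalty Algorithms

Let $\beta=(3+\kappa^2)L$ and $\alpha=\sqrt{L/\beta}$. The first algorithm is the accelerated proximal point scheme for weakly convex functions (see [20]), with rounding.

**Algorithm 3.1**

*Step 1.* Let $x=0$.

*Step 2.* Let $\Phi(u)=F(u)+L\|u-x\|^2$ and $u=v=x$. Repeat $\lceil4/\alpha\rceil$ times the update

$$y=\frac{u+\alpha v}{1+\alpha},\qquad u\leftarrow y-\frac{\nabla\Phi(y)}\beta,\qquad v\leftarrow(1-\alpha)v+\alpha\Big(y-\frac{\nabla\Phi(y)}L\Big).$$

After each update, round $(u,v)$ to a fixed grid with error at most $\alpha^3\eta/(200L)$.

*Step 3.* Compute $F(x)-F(u)$ with error at most $\eta^2/(1000L)$. If the result is at least $\eta^2/(100L)$, let $x=u$ and go to Step 2. Otherwise make $\lceil(2/\alpha)\ln(20/\alpha)\rceil$ further updates and output $u$.

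**Theorem 3.1** *Suppose that (A1) and (A2) hold. Algorithm 3.1 finds an $\eta$-stationary point with $O\big((1+\kappa)(N+\ln(2+\kappa))\big)$ calls and $O(n\mathsf b)$ bits.*

*Proof* The function $\Phi$ is $L$-strongly convex with $\beta$-Lipschitz gradient. Let $u^*$ be its minimizer, and put

$$E=\Phi(x)-\Phi(u^*),\qquad U=\Phi(u)-\Phi(u^*)+\tfrac L2\|v-u^*\|^2.$$

An exact update multiplies $U$ by at most $1-\alpha$ [21, Chapter 4]. Initially $U\le2E$, and $\sqrt U$ is $\sqrt\beta$-Lipschitz in $(u,v)$. So after $i$ rounded updates,

$$\sqrt U\le e^{-\alpha i/2}\sqrt{2E}+\frac{\alpha\eta}{100\sqrt L}. \tag{3}$$

If $E\ge\eta^2/(64L)$, then $U\le E/10$ after Step 2, and the test is passed. Each passed test lowers $F$ by at least $0.009\eta^2/L$, so there are $O(N)$ of them.

When the test fails, $E<\eta^2/(64L)$, and the further updates give $\sqrt U\le\alpha\eta/(50\sqrt L)$. Then

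$$\|\nabla F(u)\|\le\sqrt{2\beta U}+2\sqrt{2LU}+2\sqrt{2LE}<\eta.$$

Since $E\le\Delta$, (3) shows that all iterates have norm $O(N\sqrt{\Delta/L})$. Hence $O(\mathsf b)$ bits per coordinate suffice. Finally, $|F(x)-F(u)|=O(\Delta)$, so for Step 3 it is enough to store a rounded value of $F(x)$ modulo a fixed multiple of $\Delta$. ∎

The second algorithm stores the matrix.

**Algorithm 3.2**

*Step 1.* Read the rows of $A$ and store a rounded matrix $\tilde A$ with $\|A-\tilde A\|\le\min\{\eta/(100\rho\sqrt m),\Lambda/\kappa^2\}$. Let $x=0$.

*Step 2.* If $\|\nabla F(x)\|\le\eta$, stop. Otherwise let $u$ minimize

$$\langle\nabla f(x),u\rangle+\sum_jP\big(g_j(x)+(\tilde Au)_j\big)+L\|u\|^2.$$

*Step 3.* Replace $x$ by $x+u$, rounded with error at most $\eta/(100\beta)$, and go to Step 2.

**Theorem 3.2** *Suppose that (A1) and (A2) hold. Algorithm 3.2 finds an $\eta$-stationary point with at most $m+25N+2$ calls and $O(mn\mathsf b)$ bits.*

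*Proof* Property (I), strong convexity of the subproblem and its optimality condition give

$$F(x+u)\le F(x)-\tfrac32L\|u\|^2+\tfrac{\eta}{100}\|u\|,\qquad\|\nabla F(x+u)\|\le4L\|u\|+\tfrac\eta{100}.$$

If the rounded point is not $\eta$-stationary, then $\eta<5L\|u\|$. In that case the step, including rounding, lowers $F$ by at least $L\|u\|^2\ge\eta^2/(25L)$. Every step has length $O(\sqrt{\Delta/L})$, which gives the bound on the bits. ∎

## 4. A Family of Test Problems

Our test problems force an algorithm to solve the same $w$ linear systems over and over. We construct first the matrix and then the objective.

For integers $d\ge1$ and $p\ge0$, let $\mathcal G(d,p)$ be the distribution on real $d\times d$ matrices with density proportional to

$$|\det G|^p\exp(-\|G\|_F^2/2).$$

It is invariant under orthogonal transformations on both sides. Write $\mathcal W_d(\nu)$ for the law of $XX^T$, where $X$ is a $d\times\nu$ standard Gaussian matrix. The Wishart density shows that $GG^T\sim\mathcal W_d(d+p)$. Equivalently, $G$ is the square root of such a matrix times an independent Haar orthogonal matrix.

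For $G\sim\mathcal G(d,p)$, put

$$v_j=\sqrt p\,G^{-1}e_j,\qquad V=(v_1,\dots,v_w).$$

**Lemma 4.1** *Suppose that $100w\le p$ and $20\sqrt d\le p\le d/20$. With probability at least $9/10$, the singular values of $G$ lie in $[p/(4\sqrt d),\,2.5\sqrt d]$ and those of $V$ lie in $[1/2,2]$.*

*Proof* For $r\ge s$, the singular values of an $r\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt r$ with probability at least $1-2e^{-t^2/2}$ [22]. Apply this to $GG^T\sim\mathcal W_d(d+p)$ with $t=p/(5\sqrt d)$.

The matrix $p(V^TV)^{-1}$ is a Schur complement of $GG^T$, so it has law $\mathcal W_w(p+w)$ [23, Section 3.2]. Apply the same bound with $t=\sqrt p/5$. ∎

A *strategy* is a deterministic adaptive sequence of moves of three kinds:

(i) ask for a product $Gu$;

(ii) ask for a product $G^Tu$;

(iii) uncover one vector $v_j$.

Every $v_j$ is uncovered exactly once. Let $\theta_j$ be the distance from $v_j$ to the span of the vectors $u$ used in moves (i) before $v_j$ is uncovered.

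**Lemma 4.2** *Suppose that $w\le p\le d/20$. For every strategy with at most $wd/(16p)$ products,*

$$\Pr\{\theta_j\le1/6\ \text{for all }j\}\le e^{-pw}.$$

*Proof* We prove a more general statement. Let $G\sim\mathcal G(d',p')$, let $B$ be a fixed matrix with $w'$ independent columns, and let the vectors to be uncovered be the columns of $G^{-1}B$. Allow $Q'$ products, where

$$p'+w'\le2p,\qquad d'-w'-Q'\ge3d/4. \tag{4}$$

We claim that

$$\mathbb E\prod_j\theta_j^{-2p}\le e^{14p^2Q'/d}\,(4p)^{pw'}\det(B^TB)^{-p}. \tag{5}$$

The proof is by induction on $Q'+w'$, and the case $w'=0$ is trivial. Products with the zero vector can be omitted.

For each possible first move we shall choose orthonormal bases of the domain and the range in which

$$G=\begin{pmatrix}\gamma&r^T\\ s&G'\end{pmatrix},\qquad B=\begin{pmatrix}\zeta^T\\ B_1\end{pmatrix},\qquad r=0\ \text{ or }\ s=0.$$

We disclose the bases and $\gamma,r,s$, which together determine the answer to the move. Since $|\det G|=|\gamma||\det G'|$, the weight $|\det G|^{p'}$ factorizes. So the independence statements below need only be checked for Gaussian $G$.

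Deleting the first coordinate maps $G^{-1}B$ to $G'^{-1}B'$, where

$$B'=B_1-s\zeta^T/\gamma.$$

The deleted coordinate of each column is a known function of its other coordinates. A product with $G$ or $G^T$ requires one product with $G'$ or $G'^T$. Thus the remaining moves form a strategy for $(G',B')$, and its distances are no larger than the original ones. By (4), the denominators in the products below are at least $d/2$.

*Move (i).* Take the first domain vector along $u$ and the first range vector $y$ along $Gu$. Then $s=0$, the unit vector $y$ is uniform, and $G'\sim\mathcal G(d'-1,p')$ is independent of the disclosed data.

The ratio $X=\det(B'^TB')/\det(B^TB)$ is the squared distance from $y$ to the range of $B$. It has law $\mathrm{Beta}((d'-w')/2,w'/2)$, so

$$\mathbb EX^{-p}=\prod_{i=1}^p\frac{d'-2i}{d'-w'-2i}\le e^{4p^2/d}.$$

*Move (ii).* Take the first range vector along $u$ and the first domain vector along $G^Tu$. Then $r=0$, the vector $s$ is standard Gaussian, and $\gamma^2\sim\chi^2_{d'+p'}$ is independent of $s$. Again $G'\sim\mathcal G(d'-1,p')$ is independent of the disclosed data.

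Invertible column operations on $B$ do not change $X$. To compute $X$ we may therefore assume that $B^TB=I$ and $\zeta=(t,0,\dots,0)^T$ with $0\le t\le1$. Project the first column of $B'$ orthogonally to its other columns, onto a space of dimension $\nu=d'-w'$. This gives

$$X=\big\|\sqrt{1-t^2}\,e_1-t\tau y\big\|^2=(1-t^2+t^2\tau^2)(1-\omega y_1).$$

Here $y$ is uniform on the unit sphere of $\mathbb R^\nu$. The variable $\tau^2$ is independent of $y$ and is a ratio $\chi^2_\nu/\chi^2_{d'+p'}$ of independent variables. The number $\omega\in[0,1]$ depends only on $t$ and $\tau$.

The function $\omega\mapsto\mathbb E(1-\omega y_1)^{-p}$ is even and convex, so it is largest at $\omega=1$. Since $(1-y_1)/2\sim\mathrm{Beta}(\frac{\nu-1}2,\frac{\nu-1}2)$,

$$\mathbb E(1-y_1)^{-p}=\prod_{i=1}^p\frac{\nu-1-i}{\nu-1-2i}\le e^{2p^2/d}.$$

By convexity, $(1-t^2+t^2\tau^2)^{-p}\le1-t^2+t^2\tau^{-2p}$. Moreover,

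$$\mathbb E\tau^{-2p}=\prod_{i=1}^p\frac{d'+p'+2i-2}{\nu-2i}\le e^{12p^2/d}.$$

Hence $\mathbb EX^{-p}\le e^{14p^2/d}$.

*Move (iii).* Suppose that $G^{-1}b_1$ is uncovered, where $b_1$ is the first column of $B$. Take the first range vector along $b_1$, and let $M$ consist of the other $d'-1$ rows of $G$. Take the first domain vector $y$ in $\ker M$, with a random sign. Then $s=0$ and $G^{-1}b_1=\|b_1\|y/\gamma$.

For Gaussian $G$, the matrix $G'G'^T=MM^T$ has law $\mathcal W_{d'-1}(d')$ and is independent of $y$. Given $y$, the law of $G'$ is invariant under orthogonal transformations on the right. So $G'\sim\mathcal G(d'-1,1)$, independently of $y$ and of the standard Gaussian row $(\gamma,r^T)$. After weighting,

$$G'\sim\mathcal G(d'-1,p'+1),\qquad\gamma^2\sim\chi^2_{p'+1}.$$

Remove the first column of $B'$, which is zero. Then

$$\theta_1=\frac{\|b_1\|}{|\gamma|},\qquad\det(B^TB)=\|b_1\|^2\det(B'^TB'),\qquad\mathbb E\gamma^{2p}=\prod_{i=0}^{p-1}(p'+1+2i)\le(4p)^p.$$

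In all three cases the reduced problem satisfies (4). Applying the induction hypothesis conditionally on the disclosed data proves (5).

For the original problem $\det(B^TB)=p^w$, so the right side of (5) is at most $(4e)^{pw}$. By Markov's inequality the required probability is at most $(4e/36)^{pw}\le e^{-pw}$. ∎

We now construct the objective. A chain as in [9] uses a new dimension for each stage. We arrange the stages in a binary tree instead, so that the variables can be reused.

Take a complete binary tree with leaves at height $0$ and root $o$ at height $\ell$. Label the leaves from left to right cyclically by $1,\dots,w$. The variables are $a\in\mathbb R^w$, $z\in\mathbb R^d$, and two blocks $x_{i,0},x_{i,1}\in\mathbb R^D$ for each height $i$. A node $\nu$ at height $i$ uses the block $x_\nu=x_{i,1}$ if it is a right child, and $x_\nu=x_{i,0}$ otherwise. Put

$$R_i=(3/2)^i,\qquad h_i(u)=\sqrt{R_i^2+\|u\|^2}.$$

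By comparison of volumes, the ball of radius $24R_i$ in $\mathbb R^D$ contains $2^D$ points at mutual distance at least $12R_i$. For each node $\nu$ at height $i$, choose a *center* $c_\nu$ uniformly among these points. All centers are independent of each other and of $G$. Define

$$t_\nu=\|x_\nu-c_\nu\|/R_i,\qquad\pi_\nu=h_i(x_\nu-c_\nu)-h_i(x_\nu)-24R_i,$$

$$s_j=\|z-24v_j\|,\qquad\bar\pi_j=h_0(a-24e_j)-h_0(a)-24.$$

We call $t_\nu$ and $s_j$ *switches*, of radius $R_i$ and $1$ respectively.

Fix two $C^\infty$ functions on $[0,\infty)$:

- $\chi$ is nonincreasing, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$;
- $W$ is nondecreasing with values in $[-18,0]$, constant on $[0,1]$, zero on $[4,\infty)$, and has $W'=6$ on $[2,3]$.

Let $\phi$ and $\psi$ have values in specified intervals $[-M_\phi,0]$ and $[-M_\psi,0]$, and let $t$ be a switch of radius $R$. Define

$$[\phi,t,\psi]=(1-\chi(t))\phi+\chi(t)(\psi-M_\phi)+RW(t), \tag{6}$$

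and assign to it the bound $M_\phi+M_\psi+18R$. The bounds assigned to $\pi_\nu$ and $\bar\pi_j$ are $48R_i$ and $48$. For a leaf $\nu$ with label $j$, and for a node $\nu$ with left child $\nu'$ and right child $\nu''$, put respectively

$$\phi_\nu=[\bar\pi_j,s_j,\pi_\nu],\qquad\phi_\nu=\big[\phi_{\nu'},t_{\nu'},[\phi_{\nu''},t_{\nu''},\pi_\nu]\big].$$

The objective is

$$\bar f=\phi_o+h_0(a)+\sum_{i=0}^\ell\big(h_i(x_{i,0})+h_i(x_{i,1})\big). \tag{7}$$

Informally, a leaf pulls $a$ towards $24e_j$ and waits until $z$ is near $24v_j$. Any other node waits for its two children in turn. Each node then pulls its own block to its center, which marks it as finished.

**Lemma 4.3** *The function $\bar f$ is $C^\infty$, and there is an absolute constant $C_0\ge1$ such that*

$$\|\nabla^2\bar f\|\le C_0,\qquad\|\nabla_z\bar f\|\le C_0,\qquad\bar f(0)-\inf\bar f\le C_02^\ell.$$

*Proof* Smoothness holds because $\chi$ and $W$ are constant near zero. Let $M_i$ be the bound assigned to $\phi_\nu$ at height $i$. Then $M_i=2M_{i-1}+O(R_i)$, so $M_i=O(2^i)$. This gives the third assertion.

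The gradient and Hessian of $\chi(t)$ are $O(1/R)$ and $O(1/R^2)$. Those of $RW(t)$, $\pi_\nu$ and $\bar\pi_j$ are $O(1)$ and $O(1/R)$. Differentiating the convex combination in (6), we can bound the gradient and Hessian of $\phi_\nu$ at height $i$ by numbers $\Gamma_i$ and $H_i$ with $\Gamma_0,H_0=O(1)$ and

$$\Gamma_i=\Gamma_{i-1}+O(2^i/R_i),\qquad H_i=H_{i-1}+O(\Gamma_i/R_i+2^i/R_i^2).$$

Thus $\Gamma_i=O((4/3)^i)$ and $H_i-H_{i-1}=O((8/9)^i)$, which is summable. The remaining terms of (7) have a block diagonal Hessian of norm at most $1$.

Finally, $z$ enters only through the leaf functions. Their coefficients in $\phi_o$ are nonnegative, do not depend on $z$, and have sum at most $1$. Hence $\|\nabla_z\bar f\|\le\Gamma_0$. ∎

**Lemma 4.4** *Suppose that the singular values of $V$ lie in $[1/2,2]$. Let $x$ satisfy $\|z-Va\|\le1/2$ and $t_o>3$. Then there is a unit vector $y$ with $y_z=Vy_a$ and $\langle\nabla\bar f(x),y\rangle\ge1/4$.*

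*Proof* Walk down from the root. At a non-leaf node $\nu$ with $t_\nu>3$, go to $\nu'$ if $t_{\nu'}\ge2$, and otherwise go to $\nu''$ if $t_{\nu''}\ge2$. Let $\nu$, of height $i$, be the node where the walk ends.

All other switches examined on the way are below $2$ or above $3$, so their factors $\chi$ are constant near $x$. Their terms $W$ involve neither $x_\nu$ nor $(a,z)$. There are three cases.

*Case 1: $2\le t_\nu\le3$.* Near $x$, the part of $\bar f$ that depends on $x_\nu$ is

$$h_i(x_\nu)+[\phi_\nu,t_\nu,\psi],$$

where $\psi$ does not depend on $x_\nu$, and $\phi_\nu$ depends on it only through $\pi_\nu$. Differentiate along the unit vector in the direction $x_\nu-c_\nu$.

The term $W$ contributes $6$. The derivative of $\chi$ contributes a nonnegative amount, since $\chi'\le0$ and $\psi-M_{\phi_\nu}-\phi_\nu\le0$. The rest is a convex combination of derivatives of $h_i(x_\nu)$ and $h_i(x_\nu-c_\nu)$, so it is at least $-1$.

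*Case 2: $t_\nu>3$, and the switches in the defining formula of $\phi_\nu$ are below $2$.* Up to a constant, the part depending on $x_\nu$ is $h_i(x_\nu-c_\nu)+R_iW(t_\nu)$, without the last term if $\nu=o$. Its derivative in the same direction is at least $3/\sqrt{10}$.

In these two cases $y_a=0$ and $y_z=0$.

*Case 3: $\nu$ is a leaf with label $j$, $t_\nu>3$ and $s_j\ge2$.* The part depending on $(a,z)$ is $h_0(a)+[\bar\pi_j,s_j,\pi_\nu]$. Put $u=a-24e_j$. The vectors $z-24v_j$ and $Vu$ differ by at most $1/2$. Hence $\|Vu\|\ge3/2$, $\|u\|\ge3/4$, and

$$\langle\nabla_zs_j,Vu\rangle\ge s_j-\tfrac12\ge\tfrac35\big(s_j+\tfrac12\big)\ge\tfrac35\|Vu\|\ge0.3\|u\|.$$

Differentiate along $(u,Vu)$. If $s_j\le3$, the argument of Case 1 gives at least $(1.8-1)\|u\|$. If $s_j>3$, the derivative is at least $\|u\|^2/\sqrt{1+\|u\|^2}\ge0.6\|u\|$. Since $\|(u,Vu)\|\le\sqrt5\|u\|$, the conclusion follows. ∎

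## 5. Computational Aspects and Lower Bounds

Let $\sigma=5C_0\eta/L$, and let $\ell$ be the largest integer with $25C_0^22^\ell\le N$. The test problem is

$$f(x)=5\eta\sigma\bar f(x/\sigma),\qquad g=(\bar g,-\bar g),\qquad\bar g(x)=\frac\Lambda{5\sqrt d}\Big(Gz-\sqrt p\sum_{j=1}^wa_je_j\Big). \tag{8}$$

Unused variables and zero constraints are added to reach the sizes $n$ and $m$.

We say that a call at $x$ *hits* $j$ if $s_j(x/\sigma)\le4$. If it does not, then the terms $\chi(s_j)$ and $W(s_j)$, through which alone $v_j$ enters the objective, vanish near that point.

**Lemma 5.1** *Fix $G$, and let an algorithm make $T$ calls on (8) and output $\hat x$. Except with probability $(T+1)2^{\ell+1-D}$, the following holds. If $t_o(\hat x/\sigma)\le3$, then there are $2^\ell$ distinct calls that hit the labels of the leaves in order from left to right.*

*Proof* Number the nodes in post-order: left subtree, right subtree, node. The center $c_\nu$ enters (7) only through $\chi(t_\nu)$, $W(t_\nu)$ and $\pi_\nu$.

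The coefficient of $\pi_\nu$ contains the factor $\chi(t_\mu)$, where $\mu$ is the predecessor of $\nu$, if there is one. Indeed, for a non-leaf node $\mu$ is its right child. For a leaf, $\mu$ is the left child of the lowest ancestor that has the leaf in its right subtree. For a leaf with label $j$, the coefficient also contains $\chi(s_j)$.

Define an auxiliary run with a counter $J$, initially $0$. At each call, increase $J$ by one if node $J+1$ exists and is either a non-leaf node or a leaf whose label is hit. Then answer the call with $\chi(t_\nu)$, $W(t_\nu)$ and $\pi_\nu$ replaced by zero for all nodes numbered above $J$.

Say that a call point, or the output, is *lucky* if it has $t_\nu\le4$ for some node that the counter had not reached when the point was chosen. The auxiliary run does not use $c_\nu$ before the counter reaches $\nu$. Also, a point is within $4R_i$ of at most one candidate for $c_\nu$. So a lucky point occurs with probability at most $(T+1)2^{\ell+1-D}$.

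At a point that is not lucky, the factors identified above show that the modified function agrees locally with the true one. Thus, if no point is lucky, the two runs coincide. In that case $t_o(\hat x/\sigma)\le3$ forces the counter to have reached the root, which is the last node. ∎

**Lemma 5.2** *Suppose that $w\le p\le d/20$ and $1\le q\le wd/(48p)$. Fix the centers, the seed, a call index and a memory state, and run the algorithm from there for at most $q$ calls. The probability over $G$ that every $j\in\{1,\dots,w\}$ is hit is at most $q^we^{-pw}$.*

*Proof* Fix $(q_1,\dots,q_w)\in\{1,\dots,q\}^w$, and define a strategy that simulates the run. At the $i$-th call it first asks for $Gz$, and then uncovers every $v_j$ with $q_j=i$. It evaluates $f$ and its derivatives with $\chi(s_j)$ and $W(s_j)$ replaced by zero for all $v_j$ that are still covered. It obtains the two requested products from two products with $G$ or $G^T$. In total it uses at most $3q\le wd/(16p)$ products.

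Suppose that in the true run each $j$ is first hit at call $q_j$. Then the simulation reproduces that run. At call $q_j$ we have $\|v_j-z/(24\sigma)\|\le1/6$, so $\theta_j\le1/6$ for all $j$. By Lemma 4.2 this has probability at most $e^{-pw}$. Summing over the $q^w$ choices gives the result. ∎

From these lemmas we obtain the main theorem.

**Theorem 5.1** *There are absolute constants $C,c>0$ with the following property. Suppose that*

$$\min\{N,\ \kappa,\ \rho\Lambda/\eta\}\ge C,\qquad n\ge m\ge C\ln^2N,\qquad S\ge m.$$

*Let an $S$-bit algorithm output an $\eta$-stationary point with probability at least $1/2$ on every problem satisfying (A1) and (A2). Then its worst-case number of calls is at least*

$$cN\max\Big\{1,\ \min\Big\{\kappa,\ \frac{\rho\Lambda}\eta,\ \frac m{\sqrt S}\Big\}\Big\}. \tag{9}$$

*If $\varepsilon\ge\eta^2/L$, then $\kappa\le\rho\Lambda/\eta$, and the term $\rho\Lambda/\eta$ can be omitted.*

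*Proof* We first choose the parameters. Let $C_1=240C_0$ and

$$K=\max\big\{200C_1,\ \min\{\kappa,\ \rho\Lambda/\eta,\ m/\sqrt S\}\big\}.$$

For $C$ large enough, $K\le\min\{\kappa,\rho\Lambda/\eta,\sqrt m\}$. Put

$$d=\lfloor m/2\rfloor,\quad p=\lceil C_1d/K\rceil,\quad k=d/p,\quad w=\min\{2^\ell,\lfloor p/100\rfloor\},\quad D=\lceil\log_2(40m4^\ell)\rceil.$$

Then $100\le K/(2C_1)\le k\le K/C_1$ and $p\ge20\sqrt d$, so Lemmas 4.1 and 4.2 apply. The number of variables used is $d+w+2(\ell+1)D$. This is at most $m$, because $m\ge C\ln^2N$.

Let $\mathcal E$ be the event of Lemma 4.1. On $\mathcal E$ we have $\|A\|\le\Lambda$. By Lemma 4.3, $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. Since $g(0)=0$ and $P(t)+P(-t)$ is smallest at $t=0$, both (A1) and (A2) hold. Also, on $\mathcal E$ the least singular value of $\Lambda G/(5\sqrt d)$ is at least $\Lambda/(20k)$. Therefore

$$\|z-Va\|\le20k\|\bar g(x)\|/\Lambda. \tag{10}$$

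Next we locate the stationary points. Suppose that $\mathcal E$ holds and that $x$ is $\eta$-stationary. Let $\lambda_i=P'(\bar g_i(x))-P'(-\bar g_i(x))$. The $z$-component of $\nabla F(x)$ is $\nabla_zf(x)+\Lambda G^T\lambda/(5\sqrt d)$, and $\|\nabla_zf\|\le5C_0\eta$. Hence

$$\|\lambda\|\le120C_0k\eta/\Lambda\le\rho/2.$$

By (II) and (10),

$$\|z-Va\|\le\frac{4800C_0k^2\eta\varepsilon}{\rho^2\Lambda^2}=\frac{960k^2}{\kappa^2}\,\sigma\le\frac\sigma2.$$

If $t_o(x/\sigma)>3$, Lemma 4.4 gives a unit vector $y$ with $Ay=0$ and

$$\langle\nabla F(x),y\rangle=\langle\nabla f(x),y\rangle\ge5\eta/4,$$

which is a contradiction. So on $\mathcal E$ every $\eta$-stationary point has $t_o(x/\sigma)\le3$.

Now consider an algorithm with $T\le m2^\ell$ calls. Let $\mathcal H$ be the event that distinct calls hit the labels of all leaves in order. By Lemma 5.1 and the choice of $D$,

$$\Pr\{\mathcal E\text{ holds and the algorithm succeeds}\}\le\Pr(\mathcal H)+1/10. \tag{11}$$

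We show that $\Pr(\mathcal H)\le1/10$ for some $T=\Omega(K2^\ell)$.

If $K=200C_1$, take $T=2^\ell-1$. Then $\mathcal H$ is impossible.

Otherwise $K\le m/\sqrt S$, so $p\ge C_1\sqrt S/3$. Take

$$q=\lfloor wk/48\rfloor,\qquad T=q\lfloor2^\ell/w\rfloor\ge k2^\ell/192.$$

The leaves contain $\lfloor2^\ell/w\rfloor$ successive groups, each carrying all $w$ labels. On $\mathcal H$, one of these groups is hit within at most $q$ consecutive calls. Note that $\ln q\le p/2$.

If $w=2^\ell$, then $T=q$. Lemma 5.2, applied to the initial state, gives $\Pr(\mathcal H)\le e^{-pw/2}\le1/10$.

If $w<2^\ell$, then $w\ge p/200$. Apply Lemma 5.2 to every starting index and every memory state. Since $\ln T\le m\le S$,

$$\Pr(\mathcal H)\le T2^Sq^we^{-pw}\le\exp(2S-p^2/400)\le e^{-S}\le1/10.$$

By (11) and $\Pr(\mathcal E)\ge9/10$, the probability of success conditional on $\mathcal E$ is at most $2/9$. So some problem satisfying (A1) and (A2) is solved with probability less than $1/2$. Since $2^\ell=\Omega(N)$, (9) follows. ∎

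Combining this with Theorems 3.1 and 3.2 gives the following result.

**Corollary 5.1** *Suppose that the hypotheses of Theorem 5.1 hold, with $m=n\le N$ and $\varepsilon\ge\eta^2/L$. There is an absolute constant $C'$ such that the optimal number of calls of an $S$-bit algorithm is*

$$\Theta(\kappa N)\ \text{ if }\ C'n\mathsf b\le S\le n^2/\kappa^2,\qquad\Theta(N)\ \text{ if }\ S\ge C'n^2\mathsf b.$$

The obstruction is not caused by the particular function (2). It also applies to approximate KKT points of $(P)$, however they are computed.

**Theorem 5.2** *There are absolute constants $C,c>0$ with the following property. Let $\delta>0$, and suppose that $\min\{N,\Lambda\eta/(L\delta)\}\ge C$, $n\ge m\ge C\ln^2N$ and $S\ge m$. Consider the problems satisfying (A1) for which the origin is feasible and $f(0)-\inf f\le\Delta$. Suppose that on each of them an $S$-bit algorithm outputs, with probability at least $1/2$, a point $x$ with*

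$$\|\max\{g(x),0\}\|\le\delta,\qquad\min_{\lambda\ge0}\|\nabla f(x)+A^T\lambda\|\le\eta.$$

*Then its worst-case number of calls is at least $cN\min\{\Lambda\eta/(L\delta),\ m/\sqrt S\}$.*

*Proof* Repeat the preceding proof with $\Lambda\eta/(L\delta)$ in place of $\min\{\kappa,\rho\Lambda/\eta\}$. In (8) we have $\|\bar g(x)\|=\|\max\{g(x),0\}\|$. So (10) gives $\|z-Va\|\le20k\delta/\Lambda\le\sigma/2$ directly. The vector $y$ of Lemma 4.4 is orthogonal to $A^T\lambda$ for every $\lambda$. Hence a successful output again has $t_o(x/\sigma)\le3$, and the rest of the proof is unchanged. ∎

*Example 5.1* Let $L=\Delta=\Lambda=\rho=1$, $\varepsilon=\eta$ and $m=n=\lceil\eta^{-2}\rceil$, with $\eta$ small. Then $N=\eta^{-2}$ and $\kappa=\eta^{-1/2}$. Table 1 lists the resulting bounds, where $C''$ is an absolute constant.

**Table 1.** Optimal number of calls in Example 5.1.

| Memory $S$ in bits | Number of calls | Attained by |
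|---|---|---|
| $C''n\ln n\le S\le n^{3/2}$ | $\Theta(\eta^{-5/2})$ | Algorithm 3.1 |
| $S=n^{2-t}$, $0<t<1/2$ | $\Omega(\eta^{-2-t})$ | open |
| $S\ge C''n^2\ln n$ | $\Theta(\eta^{-2})$ | Algorithm 3.2 |

In the range of the first row, no truncated Newton, limited-memory quasi-Newton or multiplier method improves the worst-case order attained by accelerated gradient steps on the smoothed penalty function.

Our bounds count oracle calls, and the test problems have dense constraints and a nonconvex objective. We have not determined the optimal count for memory between $n^2/\kappa^2$ and $n^2$, nor the corresponding trade-off for convex objectives.
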